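\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lpost}{\lambda_{\mathrm{post}}}
\newcommand{\Ql}{Q_{\mathrm{lazy}}}
\newcommand{\Qp}{Q_{\mathrm{post}}}
\newcommand{\Qf}{Q_{\mathrm{flow}}}

\title{Optimal Extrapolation by Gradient Descent\\ in Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact results on the benefits of depth usually concern Bayesian inference, while networks are usually trained by optimization. Hanin and Zlokapa showed that a Bayesian linear network with $L$ hidden layers of width $N$, fit to $P$ examples, makes evidence-maximizing predictions as its effective depth $\lambda=LP/N$ tends to infinity. They attributed this to non-linearity in the weights and left gradient descent open. We show that neither Bayesian inference nor non-linearity is needed. For any dataset, lazy gradient descent started from the prior gives asymptotically Gaussian predictions whose variance is the optimal one multiplied by
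\[
\frac{\sin\vartheta-\vartheta\cos\vartheta}{\sin\vartheta+\vartheta},\qquad\text{where}\quad \vartheta\tan(\vartheta/2)=\lambda .
\]
This factor tends to exactly $1$, with error at most $2\pi^2/\lambda^2$. The Bayesian error is of order $1/\lambda$ and depends on the data. We also prove three limits on further improvement. With layerwise learning rates, lazy training of wide networks can be optimal if and only if $\lambda\geq1$. With equal rates and $P$ proportional to $N$, it is suboptimal at every depth $L=O(N)$, including depths at which Bayesian inference is optimal. Finally, the Bayesian scaling law fails for ordinary gradient flow, which at small $\lambda$ adapts its variance at half the Bayesian rate.
\end{abstract}

\section{Introduction}

\subsection{Background}

An overparameterized network must make predictions in directions that its training data never probe. The outcome depends on both the architecture and the learning algorithm, and few models allow these two influences to be separated exactly. One such model is the deep linear network
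\begin{equation}\label{eq:f}
f(x)=W^{(L+1)}\cdots W^{(1)}x=\theta^Tx,
\end{equation}
with input dimension $N_0$, hidden widths $N_1,\ldots,N_L$, and one output. Fitting $P<N_0$ examples fixes the component of $\theta$ in the span of the training inputs to be the minimum-norm interpolant $\theta_*$. For every procedure in this article the remaining component is isotropic, and predictions take the form
\begin{equation}\label{eq:pred}
f(x)\sim\mathcal N\Big(\theta_*^Tx,\ Q\,\frac{\norm{x_\perp}^2}{N_0}\Big).
\end{equation}
Here $x_\perp$ is the part of $x$ orthogonal to the training inputs. Extrapolation is thus described by a single scale $Q$.

Hanin and Zlokapa \cite{HZ23} solved zero noise Bayesian inference in this model. A prior tuned to maximize the evidence gives $Q=\nu:=N_0\norm{\theta_*}^2/P$, which they call optimal extrapolation. Their central finding is that depth can replace tuning: a fixed Gaussian prior also gives $Q\to\nu$ as the effective depth $\lpost=\sum_\ell P/N_\ell$ grows. They interpret this as feature learning, available only to models that are non-linear in their parameters, and they list learning by gradient descent as future work. We ask how far their result can be pushed in that direction, and how much depth it really requires.

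\subsection{Relation to Prior Work}

Bayesian linear networks were studied at fixed depth in \cite{LS21,ZVTP22}. The analysis of \cite{HZ23} has since been extended to several outputs \cite{BGI25} and, to first order in $\lpost$, to shaped non-linear networks \cite{HZ24,HJ26}. These works concern posteriors.

At infinite width and fixed depth, gradient descent is governed by a deterministic neural tangent kernel (NTK) \cite{JGH18,LXS19}, and suitably modified ensembles sample a Gaussian process posterior \cite{HLT20}. The spread of such an ensemble does not depend on the labels. Lazy training \cite{COB19} linearizes a network at finite width, where the NTK is random. Its fluctuations on one input grow with $L/N$ \cite{HN20}. For $P\propto N$, its spectrum is known at fixed depth \cite{FW20} and its regression error for one hidden layer \cite{AP20}. The closest earlier formula is for deep linear random features, in which only the last layer is fit \cite{ZVTP22}. It contains a label-dependent variance that grows linearly with depth. That model is the equality case of our Theorem \ref{thm:bound}.

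For the full non-linear dynamics, Du and Hu \cite{DH19} prove convergence under a width condition that makes $\lpost$ small, and Chatterji and Long \cite{CL23} bound the risk of the resulting interpolant. Bordelon and Pehlevan \cite{BP25} derive dynamical mean field equations for $P\propto N$ and finitely many steps. Corrections of order $L/N$ at fixed $P$ are developed in \cite{RYH22}; see also \cite{BH26} on the onset of feature learning in linear networks. We know of no earlier result that gives the predictions of gradient descent on all layers at arbitrary $\lpost$, or identifies their infinite depth limit.

Our proofs pass through a matrix version of Kesten's recursion. In continuous time its stationary law is inverse Wishart, by the matrix Dufresne identity of Rider and Valk\'o \cite{RV16}. Its spectrum and resolvent have been studied in physics \cite{GT20,GBL21}, and its stationary spectrum in free probability \cite{BKS25,KS26}. The inverse Marchenko--Pastur law that appears below is therefore known in those settings. We prove the joint limits needed for the actual NTK directly.

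\subsection{Overview of Results}

Throughout, the distribution of a trained network means its distribution over initializations drawn from the prior. Theorems \ref{thm:law} and \ref{thm:infinite} provide our main example.
\begin{quote}
\textbf{Takeaway:} In wide networks of large effective depth, lazy gradient descent reproduces the evidence-maximizing predictive distribution, with no tuning. It gets there faster in $\lpost$ than Bayesian inference, and uniformly over datasets.
\end{quote}
A lazily trained network is linear in its trained parameters, so its features never change. The mechanism is spectral. We show that $Q/\nu$ is asymptotically the variance of the eigenvalues of the inverse NTK, divided by their squared mean. At infinite depth these eigenvalues follow the square Marchenko--Pastur law, for which this ratio is $1$. This agrees with the prediction in \cite{MSA22} of tempered overfitting for kernels whose $j$th eigenvalue decays like $j^{-2}$.

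Theorem \ref{thm:bound} is a sharp non-asymptotic inequality, valid for all layerwise learning rates. It gives a lower bound on depth and a matching construction.
\begin{quote}
\textbf{Takeaway:} With learning rates chosen from the sample size, the effective depth needed for optimal extrapolation falls from infinity to $1$. No choice of rates lowers it further.
\end{quote}
The remaining results mark where the agreement with Bayesian inference ends.
\begin{quote}
\textbf{Takeaway:} If width is only proportional to sample size, lazy training with equal rates is overconfident even when depth is proportional to width. Ordinary gradient flow needs, to first order, twice the effective depth to match the Bayesian change in variance.
\end{quote}
We give definitions in \S\ref{sec:prelim}, state the results in \S\ref{sec:results}, and prove them in Appendix \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

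\subsection{Setup}

The training set consists of a matrix $X\in\R^{N_0\times P}$ of rank $P<N_0$ and a non-zero label vector $Y\in\R^P$. We write
\[
\theta_*=X(X^TX)^{-1}Y,\qquad \nu=\frac{N_0}{P}\norm{\theta_*}^2,\qquad \lpost=\sum_{\ell=1}^L\frac P{N_\ell}.
\]
We take $L\geq1$ and $N_{L+1}=1$. Under the prior, the entries of $W^{(\ell)}\in\R^{N_\ell\times N_{\ell-1}}$ are independent $\mathcal N(0,1/N_{\ell-1})$ variables. This is the data-agnostic prior of \cite{HZ23}. The coordinates $w^{(\ell)}=\sqrt{N_{\ell-1}}\,W^{(\ell)}$ are then standard Gaussian.

\subsection{Optimal Extrapolation}

We say that a random interpolant $\theta$ has \emph{scale} $Q$ if
\[
\theta\stackrel d=\theta_*+\sqrt{Q/N_0}\;g,
\]
where $g$ is a standard Gaussian vector in $\col(X)^\perp$ independent of the random variable $Q\geq0$. Given $Q$, predictions are jointly Gaussian and satisfy \eqref{eq:pred}. Following \cite{HZ23}, we call a sequence of interpolants \emph{optimal} if $Q/\nu\to1$ in probability.

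For comparison, we recall two results on the scale $\Qp$ of the posterior, for $\nu$ fixed and $P/N_0\to\alpha_0\in(0,1)$.\footnote{Theorem numbers refer to the arXiv version of \cite{HZ23}. We normalize $\norm{x_\perp}^2$ by $N_0$, in agreement with the exact variance formula in their Theorem 3.1.} With equal widths $N$, if $L\propto N\propto P$, then $\Qp\to\nu$ \cite[Theorem 3.6]{HZ23}. If $P,L\to\infty$ with $LP/N\to\lambda\in(0,\infty)$, then $\Qp\to\nu/(1+t_*)$, where $(1+t_*)e^{\lambda t_*}=\nu$ \cite[Theorem 3.8]{HZ23}. This limit satisfies
\begin{equation}\label{eq:bayes}
\frac{\nu}{1+t_*}=
\begin{cases}
1+\lambda(\nu-1)+O(\lambda^2),&\lambda\to0,\\[2pt]
\nu\big(1-\lambda^{-1}\log\nu+O(\lambda^{-2})\big),&\lambda\to\infty.
\end{cases}
\end{equation}

\subsection{Training}

Draw $w(0)$ from the prior and fix learning rates $\eta_1,\ldots,\eta_{L+1}\geq0$, not all zero. We train a model $\tilde f$ by the gradient flow
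\[
\dot w^{(\ell)}=-\eta_\ell\,\nabla_{w^{(\ell)}}\tfrac12\norm{\tilde f(X;w)-Y}^2 .
\]
Equal rates $\eta_\ell\equiv1$ give the usual NTK parameterization. We consider three models.
\begin{itemize}
\item \textbf{Ordinary training:} $\tilde f=f$.
\item \textbf{Centered training with gain $\gamma$:} $\tilde f(x;w)=\gamma\,[f(x;w)-f(x;w(0))]$.
\item \textbf{Lazy training:} $\tilde f(x;w)=\nabla_wf(x;w(0))\cdot(w-w(0))$. This is the large-gain limit of centered training \cite{COB19}.
\end{itemize}
Write the NTK at initialization as
\[
\sum_{\ell=1}^{L+1}\eta_\ell\,\nabla_{w^{(\ell)}}f(x)\cdot\nabla_{w^{(\ell)}}f(x')=\frac{x^TT_0\,x'}{N_0}.
\]
Lazy training is linear least squares started from zero. Whenever $X^TT_0X$ is invertible, both gradient flow and gradient descent with a small enough step converge to
\begin{equation}\label{eq:lazy}
\theta_{\mathrm{lazy}}=T_0X(X^TT_0X)^{-1}Y .
\end{equation}
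Invertibility holds almost surely if $\eta_1>0$ or if all widths exceed $P$. Lemma \ref{lem:reduction} shows that $\theta_{\mathrm{lazy}}$ has a scale $\Ql$, and that the law of $\Ql/\nu$ depends on the training set only through $P$. Our results on lazy training therefore need no further assumptions on the data.

\section{Main Results}\label{sec:results}

\subsection{Non-Asymptotic Results}

We first bound the predictive variance that lazy training can produce.

\begin{theorem}[Sharp Bound for All Learning Rates]\label{thm:bound}
Suppose $N_\ell\geq P+2$ for $\ell=1,\ldots,L$. For every training set and all learning rates,
\begin{equation}\label{eq:bound}
\frac{\E[\Ql]}{\nu}\leq P\left[\prod_{\ell=1}^L\Big(1+\frac1{N_\ell-P-1}\Big)-1\right].
\end{equation}
Equality holds when only the last layer is trained.
\end{theorem}

For wide networks the right side is approximately $\lpost$. This yields an exact threshold.

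\begin{corollary}[Minimal Effective Depth]\label{cor:threshold}
Suppose $P\to\infty$, $\max_{1\leq\ell\leq L}P/N_\ell\to0$, and $\lpost\to\lambda<\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda<1$, then no learning rates make lazy training optimal, even if they depend on the training set.
\item If $\lambda\geq1$, choose $m$ so that $\sum_{\ell=1}^mP/N_\ell\to1$. Then lazy training of layer $m+1$ alone is optimal for every training set.
\end{enumerate}
\end{corollary}

Both statements are proved in \S\ref{sec:pf-bound}. In contrast, the Bayesian limit in \eqref{eq:bayes} is not optimal at any finite $\lambda$ unless $\nu=1$.

\subsection{Asymptotic Results}

The construction in Corollary \ref{cor:threshold} must be adjusted whenever $P$ changes. We now remove all tuning. For the rest of \S\ref{sec:results} we take
\[
N_1=\cdots=N_L=N,\qquad \eta_1=\cdots=\eta_{L+1}=1.
\]

\subsubsection{Scaling Law at Finite Effective Depth}

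\begin{theorem}[Lazy Training at Fixed $\lpost$]\label{thm:law}
Suppose $P,N,L\to\infty$ with $LP/N\to\lambda\in(0,\infty)$. Let $\vartheta\in(0,\pi)$ be the unique solution of $\vartheta\tan(\vartheta/2)=\lambda$. Then, in probability,
\[
\frac{\Ql}{\nu}\longrightarrow V(\lambda):=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\sin\vartheta+\vartheta}.
\]
The function $V$ is strictly increasing, $V(\lambda)\sim\lambda/3$ as $\lambda\to0$, and
\[
0<1-V(\lambda)\leq\frac{2\pi^2}{\lambda^2},\qquad\quad 1-V(\lambda)\sim\frac{2\pi^2}{\lambda^2}\quad\text{as }\lambda\to\infty .
\]
\end{theorem}

The proof is in \S\ref{sec:pf-law}. To match the optimal variance within a small relative error $\delta$, lazy training needs only $\lambda\geq\pi\sqrt{2/\delta}$, whatever the data. By \eqref{eq:bayes}, Bayesian inference with $\nu\ne1$ needs $\lambda\sim|\log\nu|/\delta$.

\subsubsection{Infinite Depth}

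Next we let $\lpost$ diverge together with the other parameters. The result covers depth proportional to width and identifies when lazy training is optimal.

\begin{theorem}[Range of Optimality]\label{thm:infinite}
Suppose $P,N\to\infty$ with $P/N\to\alpha\in[0,\infty)$, and let $L=O(N)$ be any sequence of depths.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha=0$, then lazy training is optimal if and only if $LP/N\to\infty$.
\item If $\alpha>0$, then there is $\delta>0$, depending only on $\alpha$, such that $\PP\big(\Ql\leq(1-\delta)\nu\big)\to1$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{sec:pf-infinite}. Within this range of sizes, lazy training is thus optimal precisely when $P\ll N\ll LP$. Part (b) shows that the optimality of the posterior at $L\propto N\propto P$ does not extend to it.

\subsection{Beyond Linearization}

Our last result concerns the non-linear dynamics. It assumes well-conditioned inputs, which holds with high probability for standard Gaussian inputs when $P/N_0\to\alpha_0<1$.

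\begin{theorem}[Non-Linear Gradient Flow]\label{thm:flow}
In the regime of Theorem \ref{thm:law}, suppose that $\nu$ converges to a positive limit, also denoted $\nu$, and that the eigenvalues of $X^TX/N_0$ lie in a fixed interval $[1/\kappa,\kappa]$. In each case below there are events $\mathcal E$ with $\PP(\mathcal E)\to1$ on which the flow converges to an interpolant. Conditionally on $\mathcal E$, this interpolant has a scale bounded by $C$.
\begin{enumerate}[label=(\alph*)]
\item There are $\gamma_0,C$, depending only on $\lambda,\nu,\kappa$, such that centered training with gain $\gamma\geq\gamma_0$ has a scale $Q_\gamma$ with $|Q_\gamma-\Ql|\leq C/\gamma$ on $\mathcal E$.
\item There are $\lambda_0,C>0$, depending only on $\nu,\kappa$, such that for $\lambda\leq\lambda_0$ ordinary training has a scale $\Qf$ with
\[
\limsup\Big|\,\E[\Qf\mid\mathcal E]-1-\frac\lambda2(\nu-1)\Big|\leq C\lambda^{3/2}.
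\]
\end{enumerate}
\end{theorem}

The proof is in \S\ref{sec:pf-flow}. By part (a), gradient flow on the centered network comes arbitrarily close to optimal extrapolation with $\lambda$ and $\gamma$ large constants, independent of network size. In part (b) the coefficient of $\lambda$ is half of that in \eqref{eq:bayes}. Since $\Qf$ is bounded on $\mathcal E$, it cannot converge to the Bayesian limit when $\nu\neq1$ and $\lambda$ is small enough.

\section{Discussion}

The parameter $LP/N$ and the optimal predictive distribution found in \cite{HZ23} both appear in a model with no feature learning and no posterior sampling. Optimal extrapolation at $P\ll N$ is therefore not by itself evidence of feature learning. At $P\propto N$, on the other hand, the Bayesian network achieves something that untuned lazy training does not.

Our results have three limitations. Optimality here refers to the predictive distribution across initializations, and we make no claim about the evidence of the linearized model. We treat only linear activations and one output. Finally, Theorem \ref{thm:flow}(b) is a first-order statement. We do not know whether ordinary gradient flow becomes optimal as $\lpost\to\infty$.

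\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Background}

We write $\tau$ for the trace divided by the dimension, and $\norm{\cdot}$ for Euclidean and operator norms. A \emph{normalized Gaussian} matrix has $N$ rows and independent $\mathcal N(0,1/N)$ entries. Let $G$ be such a matrix with $k$ columns, and put $S=G^TG$ and $\Delta=S-I$. We use the following standard facts, with $k\leq N$ in the first two.
\begin{enumerate}[label=(F\arabic*)]
\item \cite[Ch.~3]{Mui82} We have $\sqrt N\,G=O\Xi$, where $O$ is a uniformly random matrix with orthonormal columns and $\Xi$ is an independent upper triangular matrix. The entries of $\Xi$ are independent, with $\Xi_{ii}^2\sim\chi^2_{N-i+1}$ and standard Gaussians above the diagonal. For a unit vector $u$, we have $N/(u^TS^{-1}u)\sim\chi^2_{N-k+1}$.
\item For symmetric $M$, Wick's formula gives $\E\Delta=0$,
\[
\E[\Delta M\Delta]=\frac{\Tr(M)I+M}{N},\qquad \Var[\Tr(M\Delta)]=\frac{2\,\Tr(M^2)}N .
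\]
Moreover, $\E\norm{\Delta}^j\leq C_j(k/N)^{j/2}$ \cite[Theorem 4.6.1]{Ver18}.
\item \cite{SB95} Suppose $k/N\to c\in(0,\infty)$. Let $U\succeq0$ be independent of $G$, with spectral distribution converging in probability to $\mu$. Then the spectral distribution of $G^TUG$ converges in probability. For $z>0$, the number $s=c\lim\tau[(z+G^TUG)^{-1}]$ solves
\[
c=zs+\int\frac{st}{1+st}\,\mu(dt).
\]
\item \cite{Bha97} On positive semi-definite matrices, $A\mapsto\Tr(A^{1/3})$ is monotone, concave, and subadditive.
\end{enumerate}

We also need three estimates on products. The net and block arguments in the first two follow \cite{DH19}.

\begin{lemma}\label{lem:products}
Let $G_1\in\R^{N\times k}$ and $G_2,G_3,\ldots\in\R^{N\times N}$ be independent normalized Gaussian matrices. Put $\Phi_0=I_k$ and $\Phi_\ell=(G_\ell\cdots G_1)^T(G_\ell\cdots G_1)$.
\begin{enumerate}[label=(\alph*)]
\item If $m\geq1$ and $\delta:=\sqrt{mk/N}\leq1/8$, then $\max_{\ell\leq m}\norm{\Phi_\ell-I}\leq C\delta$ with probability at least $1-2e^{-k}$.
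\item If $\ell\leq L\leq N$ and $p=\lceil N/L\rceil$, then $(\E\norm{\Phi_\ell}^p)^{1/p}\leq C(1+kL/N)$.
\item If $1\leq m\leq L\leq C_0N$ and $\epsilon=k/N$, then, with $C$ depending only on $C_0$,
\[
\E\,\tau\Big[\Big(\epsilon\sum_{m<\ell\leq L}\Phi_\ell\Big)^{1/3}\Big]\leq C(\epsilon m)^{-1/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $\Phi_\ell$ is a martingale. For a unit vector $u$, the variable $u^T\Phi_\ell u$ is a product of $\ell$ independent copies of $\chi_N^2/N$. For a positive integer $p$,
\[
\E(\chi^2_N/N)^p=\prod_{i=0}^{p-1}\Big(1+\frac{2i}N\Big)\leq e^{p^2/N},\qquad
\E(\chi^2_N/N)^{-p}=\prod_{i=1}^p\Big(1-\frac{2i}N\Big)^{-1}\leq e^{4p^2/N},
\]
where the second formula assumes $p\leq N/4$.

For (a), take $p=\lceil k/\delta\rceil$, so that $p\leq2k/\delta\leq N/4$. Doob's inequality for the submartingales $(u^T\Phi_\ell u)^{\pm p}$ gives
\[
\PP\Big(\max_{\ell\leq m}|\log u^T\Phi_\ell u|>20\delta\Big)\leq2e^{4mp^2/N-20p\delta}\leq2e^{-4k}.
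\]
A union bound over a $1/4$-net of the sphere with at most $9^k$ points gives $\norm{\Phi_\ell-I}\leq2(e^{20\delta}-1)$ for all $\ell\le m$, with the stated probability.

For (b), first suppose $k\leq p$. A $1/2$-net gives $\E\norm{\Phi_\ell}^p\leq4^p5^ke^{\ell p^2/N}\leq(20e^2)^p$. In general, split the columns of $G_1$ into $\lceil k/p\rceil$ blocks of size at most $p$. The squared norm of the product is at most the sum of the squared norms of its blocks, so Minkowski's inequality applies.

For (c), (F1) shows that each $j\times j$ principal minor of $\Phi_m$ has mean $\prod_{i<j}(1-i/N)^m\leq e^{-mj(j-1)/2N}$ when $j\leq N$. Larger minors vanish. The sum of these minors is the $j$th elementary symmetric function of the eigenvalues $x_1\geq x_2\geq\cdots$ of $\Phi_m$, so it dominates $x_j^j$. By Jensen's inequality and $\binom kj\leq(ek/j)^j$,
\[
\E\,\tau(\Phi_m^{1/3})\leq\frac1k\sum_{j\geq1}\Big(\frac{ek}j\Big)^{1/3}e^{-m(j-1)/6N}\leq C(\epsilon m)^{-2/3}.
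\]
Given $\Phi_m$, the matrix $\epsilon\sum_{m<\ell\leq2m}\Phi_\ell$ has mean $\epsilon m\Phi_m$. By concavity, the expected normalized trace of its cube root is at most $C(\epsilon m)^{-1/3}$. Apply this with $2^im$ in place of $m$, for each $i\geq0$ with $2^im<L$, and sum using (F4).
\end{proof}

\subsection{Setup}\label{sec:pf-setup}

Put $q_\ell=\norm{W^{(L+1)}\cdots W^{(\ell+1)}}^2$ and $q_{L+1}=1$. The matrices $G_\ell=w^{(\ell)}/\sqrt{N_\ell}$ are normalized Gaussian. Differentiating \eqref{eq:f} shows that $T_0$ is given by the recursion
\begin{equation}\label{eq:rec}
T_L=\eta_{L+1}I,\qquad T_{\ell-1}=\eta_\ell q_\ell I+G_\ell^TT_\ell G_\ell .
\end{equation}
The pair $(q_\ell,T_\ell)$ depends only on layers above $\ell$, so it is independent of $G_\ell$. Consequently the law of each $T_\ell$ is invariant under orthogonal conjugation.

We may assume that $\col(X)$ is spanned by the first $P$ coordinates, and we view $\theta_*$ as a vector in $\R^P$. Set $n=P+1$ and let $K_0$ be the upper left $n\times n$ corner of $T_0$. For a positive definite $n\times n$ matrix $K$ with $P\times P$ corner $K'$, define
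\[
\beta(K)=(K')^{-1}(K_{1n},\ldots,K_{Pn})^T .
\]
The last column of $K^{-1}$ is proportional to $(-\beta(K),1)$. Hence
\begin{equation}\label{eq:beta}
1+\norm{\beta(K)}^2=\frac{(K^{-2})_{nn}}{\big((K^{-1})_{nn}\big)^2}.
\end{equation}

\begin{lemma}\label{lem:reduction}
The interpolant $\theta_{\mathrm{lazy}}$ has a scale $\Ql$, and the law of $\Ql/\nu$ depends on the training set only through $P$. Moreover, $\E[\Ql]/\nu=\E\norm{\beta(K_0)}^2$. If $P\to\infty$ and $\norm{\beta(K_0)}^2$ converges in probability to a constant $v$, then so does $\Ql/\nu$.
\end{lemma}

\begin{proof}
Write $G_1=(H,H_\perp)$, where $H$ has $P$ columns. By \eqref{eq:lazy} and \eqref{eq:rec}, the component of $\theta_{\mathrm{lazy}}$ in $\col(X)^\perp$ is $H_\perp^Tb$, where $b=T_1H(K_0')^{-1}\theta_*$ is independent of $H_\perp$. Thus $\Ql=N_0\norm b^2/N_1$ is a scale. Rotating the columns of $H$ shows that its law depends on $\theta_*$ only through the factor $N_0\norm{\theta_*}^2=\nu P$.

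The $n$th coordinate of $\theta_{\mathrm{lazy}}$ also equals $\beta(K_0)^T\theta_*$, and $\beta(K_0)$ is rotationally invariant. Therefore
\[
\sqrt{\Ql/\nu}\;g\stackrel d=\norm{\beta(K_0)}\sqrt P\,u_1,
\]
where $g\sim\mathcal N(0,1)$ and the uniform unit vector $u\in\R^P$ are independent of the other factors. Second moments give the identity for the mean. If $\norm{\beta(K_0)}^2\to v$, the right side tends in law to $\mathcal N(0,v)$. Characteristic functions then give $\E e^{-t^2\Ql/2\nu}\to e^{-t^2v/2}$ for all $t$, which proves the last claim.
\end{proof}

For equal widths and unit rates we use some further notation. Let $\Phi_\ell$ be as in Lemma \ref{lem:products}, formed from the first $n$ columns of $G_1$, and put
\[
\epsilon=\frac nN,\qquad \widehat K=\frac{\epsilon K_0}{q_1}=\epsilon\sum_{\ell=0}^L\frac{q_{\ell+1}}{q_1}\Phi_\ell,\qquad \overline K_m=\epsilon\sum_{\ell=0}^m\Phi_\ell .
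\]
The ratios $q_\ell/q_{\ell+1}$ are independent copies of $\chi_N^2/N$, whose logarithm has mean and variance $O(1/N)$. For $m\leq L=O(N)$, Kolmogorov's inequality gives
\begin{equation}\label{eq:q}
\max_{\ell\leq m}|\log(q_{\ell+1}/q_1)|=O_\PP\big(\sqrt{m/N}\big).
\end{equation}
By Lemma \ref{lem:products}(a), there is an absolute constant $c_0\in(0,1)$ such that $\Phi_\ell\succeq I/2$ for all $\ell\leq c_0/\epsilon$, with probability tending to one as $n\to\infty$. On that event,
\begin{equation}\label{eq:gap}
\overline K_m\succeq\tfrac12\min\{c_0,\epsilon(m+1)\}\,I .
\end{equation}
Finally, the law of $\widehat K$ is orthogonally invariant. Given its eigenvalues, $(\widehat K^{-j})_{nn}$ has mean $\tau(\widehat K^{-j})$ and variance at most $2\norm{\widehat K^{-j}}^2/n$. Together with \eqref{eq:beta} and Lemma \ref{lem:reduction}, this proves the following criterion, with all limits in probability:
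\begin{equation}\label{eq:criterion}
\norm{\widehat K^{-1}}=O_\PP(1),\quad \tau(\widehat K^{-j})\to\mu_j>0\ \ (j=1,2)\qquad\Longrightarrow\qquad\frac{\Ql}\nu\to\frac{\mu_2}{\mu_1^2}-1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:bound} and Corollary \ref{cor:threshold}}\label{sec:pf-bound}

We follow $\norm\beta^2$ through the two operations in \eqref{eq:rec}.

Adding a multiple of the identity cannot increase it. Indeed, put $y_j(t)=((K+t)^{-j})_{nn}$. By Cauchy--Schwarz,
\[
\frac d{dt}\log\frac{y_2}{y_1^2}=2\Big(\frac{y_2}{y_1}-\frac{y_3}{y_2}\Big)\leq0 .
\]
So \eqref{eq:beta} gives $\norm{\beta(K+tI)}\leq\norm{\beta(K)}$ for $t\geq0$. This holds pointwise, so $t$ may be correlated with $K$.

Next let $K_\ell$ be the $n\times n$ corner of $T_\ell$, and apply (F1) to the first $n$ columns of $G_\ell$. This gives
\[
K_{\ell-1}=\eta_\ell q_\ell I+\frac1{N_\ell}\Xi^T\widetilde K\,\Xi,\qquad\widetilde K=O^TT_\ell O,\qquad\Xi=\begin{pmatrix}U&\xi\\0&\chi\end{pmatrix}.
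\]
Here $\widetilde K$ has the law of $K_\ell$ and is independent of $\Xi$. With $d=N_\ell-P$, we have $\xi\sim\mathcal N(0,I_P)$ and $\chi^2\sim\chi^2_d$. Block multiplication shows that
\[
\beta(\Xi^T\widetilde K\,\Xi)=U^{-1}\big(\xi+\chi\,\beta(\widetilde K)\big).
\]
The vector in parentheses is rotationally invariant and independent of $U$, and $UU^T$ has the eigenvalues of the Wishart matrix $U^TU$. Write $B=\norm{\beta(\widetilde K)}^2$. By (F1), $\norm{\beta(\Xi^T\widetilde K\,\Xi)}^2$ has the law of
\[
B'=\frac{Z}{\chi^2_{d+1}},\qquad Z=\norm{\xi+\chi\,\beta(\widetilde K)}^2,
\]
with an independent denominator. Direct calculation gives
\begin{equation}\label{eq:Z}
\E[Z\mid B]=P+dB,\qquad\Var[Z\mid B]=2P+4dB+2dB^2 .
\end{equation}
Since $\E[1/\chi^2_{d+1}]=1/(d-1)$, we conclude that
\[
P+\E\norm{\beta(K_{\ell-1})}^2\leq\frac d{d-1}\Big(P+\E\norm{\beta(K_\ell)}^2\Big),
\]
with equality if $\eta_\ell=0$. Let $m+1$ be the highest trained layer. Then $T_m$ is a positive multiple of $I$, so $\beta(K_m)=0$. Iterating from $\ell=m$ down to $\ell=1$ proves Theorem \ref{thm:bound}.

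Under the hypotheses of the corollary, the right side of \eqref{eq:bound} tends to $\lambda$. Part (a) follows from Fatou's lemma. In part (b) every step is an equality, so the means increase along the recursion and $\E\norm{\beta(K_0)}^2\to1$. For $d\geq\max\{P,4\}$, equation \eqref{eq:Z} and the identity $\E[(\chi^2_{d+1})^{-2}]=1/((d-1)(d-3))$ give $\Var[B'\mid B]\leq C(1+B^2)/d$. Hence
\[
\Var[B']\leq(1+C/d)\Var[B]+C/d .
\]
Because $\sum_\ell(N_\ell-P)^{-1}\to0$, the variance of $\norm{\beta(K_0)}^2$ tends to zero. Lemma \ref{lem:reduction} completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:law}}\label{sec:pf-law}

The main step is to compute two inverse moments of $\overline K_m$.

\begin{proposition}\label{prop:moments}
Suppose $n\to\infty$, $\epsilon\to0$, and $\epsilon m\to\lambda\in(0,\infty)$. With $\vartheta$ as in Theorem \ref{thm:law}, we have in probability
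\[
\tau(\overline K_m^{-1})\to\mu_1(\lambda):=\frac1{2\sin^2(\vartheta/2)},\qquad\tau(\overline K_m^{-2})\to\mu_2(\lambda):=(1+V(\lambda))\,\mu_1(\lambda)^2 .
\]
\end{proposition}

\begin{proof}
Take successive polar decompositions $G_\ell O_{\ell-1}=O_\ell S_\ell^{1/2}$, where $O_0$ selects the first $n$ columns. The matrices $S_\ell$ are independent copies of $S=I+\Delta$ from (F2), with $k=n$. After reversing their order, $\overline K_m$ has the law of $A_{m+1}$, where
\[
A_0=0,\qquad A_{j+1}=\epsilon I+S_{j+1}^{1/2}A_jS_{j+1}^{1/2}.
\]

We evaluate the resolvent of $A_j$ along a deterministic curve. Fix $\omega\in(0,\vartheta/\lambda)$ and define
\[
\psi(t)=\omega\tan\frac{\omega t}2,\qquad g(t)=\frac{\omega^2}{2\cos^2(\omega t/2)},\qquad z(t)=\frac{1-\psi(t)}{g(t)} .
\]
These functions satisfy
\[
\psi'=g,\qquad g'=\psi g,\qquad z'=-1-z\psi,\qquad g(0)=1/z(0).
\]
Since $\psi(\lambda)<1$, they are smooth on a neighborhood of $[0,\lambda]$, and $z$ is bounded away from zero there. Constants below may depend on $\omega$ and $\lambda$. Let $\psi_j,g_j,z_j$ denote the values at $t=j\epsilon$, and put
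\[
\hat g_j=\tau[(z_j+A_j)^{-1}],\qquad e_j=\hat g_j-g_j .
\]
Then $e_0=0$.

Condition on $A_0,\ldots,A_j$. Put $R=(z_j+A_j)^{-1}$ and $M=A_jR=I-z_jR$, both of bounded norm, and set
\[
\delta_j=z_{j+1}+\epsilon-z_j=-\epsilon z_j\psi_j+O(\epsilon^2).
\]
The matrices $S^{1/2}A_jS^{1/2}$ and $A_j^{1/2}SA_j^{1/2}$ have the same eigenvalues. Therefore
\[
\hat g_{j+1}=\tau[R(I+E)^{-1}],\qquad E=\delta_jR+M^{1/2}\Delta M^{1/2}.
\]
This equals $\tau[R(I-E+E^2)]+O(\norm E^3)$. For $\norm E\leq1/2$ the claim follows from the Neumann series, and otherwise from $0<\hat g_{j+1}\leq1/z_{j+1}$. Thus
\begin{equation}\label{eq:step}
\hat g_{j+1}-\hat g_j=\epsilon z_j\psi_j\,\tau(R^2)-\tau(RM\Delta)+\tau(RM\Delta M\Delta)+O\big(\epsilon^2+\epsilon\norm\Delta+\norm\Delta^3\big).
\end{equation}
We have $\tau(M)=\psi_j-z_je_j$ and $\tau(RM)=\hat g_j-z_j\tau(R^2)$. By (F2), the conditional mean of \eqref{eq:step} is
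\[
\epsilon\Big[z_j\psi_j\,\tau(R^2)+(\psi_j-z_je_j)\big(\hat g_j-z_j\tau(R^2)\big)\Big]+O\big(\epsilon^{3/2}+N^{-1}\big).
\]
The terms $z_j\psi_j\tau(R^2)$ cancel, so the bracket equals $\psi_jg_j+O(|e_j|)$. Also $g_{j+1}-g_j=\epsilon\psi_jg_j+O(\epsilon^2)$. Again by (F2), the conditional variance of \eqref{eq:step} is $O(\epsilon^2+(nN)^{-1})$. Summing over at most $m+1=O(1/\epsilon)$ steps, and bounding the martingale part in $L^2$, gives
\[
\E|e_i|\leq C\epsilon\sum_{j<i}\E|e_j|+C\big(\epsilon^{1/2}+n^{-1}\big),\qquad i\leq m+1 .
\]
Gronwall's inequality yields $\E|e_{m+1}|\to0$.

Now regard the values at $t=\lambda$ as functions of $\phi=\omega\lambda$:
\[
\psi=\frac\phi\lambda\tan\frac\phi2,\qquad g=\frac{\phi^2}{2\lambda^2\cos^2(\phi/2)},\qquad z=\frac{1-\psi}g .
\]
As $\phi$ increases from $0$ to $\vartheta$, the value $z$ decreases from $\infty$ to $0$. So $g$ is a function $\mathsf g(z)$, and we have shown that $\tau[(z+\overline K_m)^{-1}]\to\mathsf g(z)$ for every $z>0$. At $\phi=\vartheta$ we have $\psi=1$ and $\partial_\phi z=-\partial_\phi\psi/g\neq0$. Hence $\mathsf g$ is smooth up to $z=0$, with $\mathsf g(0)=\mu_1(\lambda)$ and
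\[
-\frac{\mathsf g'(0)}{\mathsf g(0)^2}=\frac{\partial_\phi\log g}{\partial_\phi\log\psi}\bigg|_{\phi=\vartheta}=\frac{2/\vartheta+\tan(\vartheta/2)}{1/\vartheta+1/\sin\vartheta}=1+V(\lambda).
\]
By \eqref{eq:gap}, the spectrum of $\overline K_m$ lies in some $[c,\infty)$, $c>0$, with probability tending to one. Uniformly on this set,
\[
\frac1x=\frac1{x+z}+O(z),\qquad\frac1{x^2}=\frac1z\Big(\frac1{x+z}-\frac1{x+2z}\Big)+O(z).
\]
Taking traces, then $n\to\infty$, and then $z\to0$ proves the proposition.
\end{proof}

In the setting of Theorem \ref{thm:law} we have $\epsilon\to0$ and $L/N\to0$. By \eqref{eq:q},
\[
(1-o_\PP(1))\,\overline K_L\preceq\widehat K\preceq(1+o_\PP(1))\,\overline K_L .
\]
Proposition \ref{prop:moments}, \eqref{eq:gap}, and \eqref{eq:criterion} now give $\Ql/\nu\to V(\lambda)$.

The derivative of $V$ in $\vartheta$ has the sign of $\vartheta^2\sin\vartheta+(1+\cos\vartheta)(\vartheta-\sin\vartheta)$, which is positive. As $\vartheta\to0$, we have $V\sim\vartheta^2/6$ and $\lambda\sim\vartheta^2/2$. The remaining claims follow from
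\[
1-V(\lambda)=\frac{\vartheta(1+\cos\vartheta)}{\vartheta+\sin\vartheta}=\frac\vartheta{\vartheta+\sin\vartheta}\cdot\frac{2\vartheta^2}{\vartheta^2+\lambda^2},
\]
since $\vartheta\uparrow\pi$ as $\lambda\to\infty$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:infinite}}\label{sec:pf-infinite}

We first show that layers far beyond depth $N/P$ have little effect. Suppose $LP/N\to\infty$, and choose $m$ with $\epsilon m\to t\in[1,\infty)$. Then $m=o(N)$. Write $\widehat K=A+Z$, where $A$ contains the terms with $\ell\leq m$. By \eqref{eq:q}, the matrix $A$ lies between $(1\pm o_\PP(1))\overline K_m$, and
\[
0\preceq Z\preceq O_\PP(1)\,\epsilon\sum_{m<\ell\leq L}\Phi_\ell .
\]
By \eqref{eq:gap}, $A\succeq cI$ with $c=c_0/4$, with probability tending to one. Split $Z$ into its spectral parts in $[0,1]$ and $(1,\infty)$. Adding the first changes $\Tr(A^{-j})$ by at most $jc^{-j-1}$ times its trace. By interlacing, adding the second changes it by at most $c^{-j}$ times its rank. Both this trace and this rank are at most $\Tr(Z^{1/3})$. Lemma \ref{lem:products}(c) therefore gives
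\begin{equation}\label{eq:trunc}
\tau(\widehat K^{-j})=\tau(\overline K_m^{-j})+o_\PP(1)+O_\PP(t^{-1/3}),\qquad j=1,2,
\end{equation}
where the last bound is uniform in $t$.

\paragraph{Part (a).} Suppose $LP/N\to\infty$. As $t\to\infty$, both $\mu_1(t)$ and $\mu_2(t)$ tend to $1/2$. So \eqref{eq:trunc} and Proposition \ref{prop:moments} give $\tau(\widehat K^{-j})\to1/2$ for $j=1,2$, and \eqref{eq:criterion} gives $\Ql/\nu\to1$.

Conversely, suppose $LP/N\to\lambda<\infty$ along a subsequence. If $\lambda>0$, then $\Ql/\nu\to V(\lambda)<1$ along it, by Theorem \ref{thm:law}. If $\lambda=0$, then $\Ql/\nu\to0$ along it, by Theorem \ref{thm:bound}.

\paragraph{Part (b).} Define $N\times N$ matrices by $U_0=0$ and $U_{j+1}=I+G^TU_jG$, with a fresh normalized Gaussian matrix at each step. By (F3), the limits
\[
\Psi_j(s)=\lim_{N\to\infty}\tau\big[sU_j(I+sU_j)^{-1}\big]
\]
exist for each fixed $j$. Let $s_j$ be the inverse of the increasing function $s\mapsto s+\Psi_j(s)$ on $(0,\infty)$. In particular, $s_0(x)=x$.

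Put $y=\Psi_{j+1}(s)\in(0,1)$ and apply (F3) with $c=1$ and $z=1+1/s$. The limiting resolvent trace is $u=s(1-y)$, and (F3) becomes $y=u+\Psi_j(u)$. Hence
\begin{equation}\label{eq:srec}
s_{j+1}(x)=s\qquad\text{when}\qquad s=\frac{s_j(y)}{1-y},\quad x=y+s .
\end{equation}
Every $x>0$ arises in this way from exactly one $y\in(0,1)$.

For fixed $m$, the matrix $\overline K_m/\epsilon$ has the law of $I+G^TU_mG$ with $G\in\R^{N\times n}$. By (F3), the function $\sigma(z)=\alpha\lim\tau[(z+\overline K_m/\epsilon)^{-1}]$ solves $\sigma=s_m(\alpha-z\sigma)$ near $z=0$. Evaluating and differentiating at $z=0$ gives
\begin{equation}\label{eq:fixedm}
\tau(\overline K_m^{-1})\to\frac{s_m(\alpha)}{\alpha^2},\qquad\frac{\tau(\overline K_m^{-2})}{\tau(\overline K_m^{-1})^2}\to\frac\alpha{h_m(\alpha)},\qquad h_j:=\frac{s_j}{s_j'} .
\end{equation}

We claim that for all $j\geq0$ and $x>0$,
\begin{equation}\label{eq:induct}
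s_j(x)\geq\frac{x^2}{2+x},\qquad h_j(x)\geq\frac x2 .
\end{equation}
Both bounds hold for $j=0$. Assume them for $j$ and use the notation of \eqref{eq:srec}. The first bound gives
\begin{equation}\label{eq:ys}
y^2\leq s(2-y-y^2).
\end{equation}
In particular $2s\geq y(y+s)=(x-s)x$, which is the first bound for $j+1$. Differentiating \eqref{eq:srec} with respect to $\log s$ gives
\[
h_{j+1}(x)=s+\Big(\frac1{h_j(y)}+\frac1{1-y}\Big)^{-1}\geq s+\frac{y(1-y)}{2-y}=\frac x2+\frac12\Big(s-\frac{y^2}{2-y}\Big).
\]
If $y^2\leq s/2$, the last term is at least $s/4$. Otherwise \eqref{eq:ys} shows that it is at least $sy^2/4\geq s^2/8$. This completes the induction. It also shows that for all $m\geq1$,
\[
h_m(\alpha)\geq\frac\alpha2+\varrho,\qquad\varrho:=\frac18\min\Big\{\frac{\alpha^2}{2+\alpha},\Big(\frac{\alpha^2}{2+\alpha}\Big)^2\Big\}.
\]

It suffices to treat subsequences along which $L$ is constant or tends to infinity. In the first case, apply \eqref{eq:q} and \eqref{eq:fixedm} with $m=L$. In the second, the limits of $\tau(\overline K_m^{-j})$ decrease in $m$, and by \eqref{eq:induct} they stay bounded away from zero. By \eqref{eq:trunc}, their limits as $m\to\infty$ are the limits of $\tau(\widehat K^{-j})$. In both cases \eqref{eq:criterion} shows that $\Ql/\nu$ converges to a constant no larger than $(\alpha-2\varrho)/(\alpha+2\varrho)<1$.\hfill$\square$

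\subsection{Proof of Theorem \ref{thm:flow}}\label{sec:pf-flow}

Recall that $G_1=(H,H_\perp)$. The block $H_\perp$ does not enter the loss and never moves. Write $W_1=H$ and $W_\ell=W^{(\ell)}$ for $\ell\geq2$. Let $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. We parameterize the moving weights as $W_\ell+u_\ell/L$, with $\norm u^2=\sum_\ell\norm{u_\ell}_F^2$. Equivalently, $w=w(0)+(\sqrt N/L)u$. Define
\[
a=W_{L+1:2}^T\in\R^N,\qquad F=\sqrt L\,H^Ta\in\R^P,\qquad y_*=\sqrt{LN_0/N}\;\theta_* .
\]
We regard $a$ and $F$ as functions of $u$, evaluated at $u=0$ when no argument is shown. Note that $\norm{y_*}^2=\nu LP/N$. After a constant rescaling of time, both flows take the form
\begin{equation}\label{eq:flow}
\dot u=DF(u)^T\Sigma r,\qquad r=y-\big(F(u)-F(0)\big),\qquad u(0)=0,
\end{equation}
where $\Sigma$ is the $P\times P$ corner of $XX^T/N_0$. Centered training has $y=y_*/\gamma$, and ordinary training has $y=y_*-F(0)$. Our events $\mathcal E$ will be independent of $H_\perp$. So, as in Lemma \ref{lem:reduction}, the scales are
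\[
Q_\gamma=\gamma^2\norm{a(u(\infty))-a(0)}^2,\qquad \Qf=\norm{a(u(\infty))}^2,\qquad\Ql=\norm{Da\,J^T(JJ^T)^{-1}y_*}^2,
\]
where $J=DF(0)$. We first bound derivatives uniformly in depth.

\begin{lemma}\label{lem:smooth}
Suppose $LP/N\leq\lambda_1$ and $p=\lceil N/L\rceil\geq2$. There is a random variable $\mathcal M\geq1+\norm{a(0)}$ with $(\E\mathcal M^{2p})^{1/2p}\leq C(\lambda_1)$ such that, for $j=1,2,3$,
\[
\norm{D^ja(u)}+\norm{D^jF(u)}\leq C\mathcal M^{j+1}\qquad\text{whenever }\norm u\leq1/(4\mathcal M).
\]
\end{lemma}

\begin{proof}
Define arrays of operator norms at initialization by
\[
\mathsf a_\ell=\norm{W_{L+1:\ell+1}},\qquad\mathsf G_{\ell'\ell}=\norm{W_{\ell'-1:\ell+1}}\mathbf 1_{\ell<\ell'},\qquad\mathsf b^{(i)}_\ell=\norm{W_{\ell-1:i}}\mathbf 1_{\ell\geq i}\quad(i=1,2).
\]
Write $|\cdot|_4$ for the entrywise $\ell^4$ norm and set
\[
\mathcal M=1+\norm{a(0)}+L^{-1/4}|\mathsf a|_4+L^{-1}|\mathsf G|_4+L^{-1/4}|\mathsf b^{(1)}|_4+L^{-3/4}|\mathsf b^{(2)}|_4 .
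\]
The moment bound follows from Minkowski's inequality and Lemma \ref{lem:products}(b), applied with $k=1$, $P$, and $N$.

Allow $u$ to be complex and put $\mathsf D=\mathrm{diag}(\norm{u_\ell}^{1/2})$. The part of $W_{L+1:i}(u)$ of degree $k\geq1$ in $u$ has norm at most
\[
L^{-k}(\mathsf D\mathsf a)^T(\mathsf D\mathsf G\mathsf D)^{k-1}(\mathsf D\mathsf b^{(i)})\leq L^{-k}\norm u^k\,|\mathsf a|_4\,|\mathsf G|_4^{k-1}\,|\mathsf b^{(i)}|_4 .
\]
Here we used the Cauchy--Schwarz bounds $\norm{\mathsf D\mathsf a}\leq\norm u^{1/2}|\mathsf a|_4$, likewise for $\mathsf b^{(i)}$, and $\norm{\mathsf D\mathsf G\mathsf D}_F\leq\norm u\,|\mathsf G|_4$. All powers of $L$ cancel, so the degree $k$ parts of $a$ and $F$ have norm at most $\mathcal M^{k+1}\norm u^k$. Sum over $k$ on the ball $\norm u\leq1/(2\mathcal M)$ and apply Cauchy's estimates.
\end{proof}

Since $p\to\infty$, all fixed moments of $\mathcal M$ are bounded, and $\mathcal M\leq2C(\lambda_1)$ with probability tending to one. Moreover,
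\begin{equation}\label{eq:JJ}
JJ^T=\frac1L\sum_{\ell=0}^Lq_{\ell+1}\Phi_\ell',
\end{equation}
where $\Phi'_\ell$ is the $P\times P$ corner of $\Phi_\ell$, and $q_\ell=1+o_\PP(1)$ uniformly by \eqref{eq:q}. By \eqref{eq:gap}, $JJ^T\succeq cI$ with probability tending to one. Let $\mathcal E$ be the event on which this bound and the bound on $\mathcal M$ hold. The constants can be chosen uniformly over $\lambda\leq1$.

On $\mathcal E$ we have $DF\,DF^T\succeq cI/2$ in a ball of constant radius. While $u$ stays in this ball, $r^T\Sigma r$ decays exponentially and $\norm{\dot u}\leq C\norm r$. If $\norm y$ is below a small constant, $u$ therefore never leaves the ball, and it converges. With $\rho(t)=\int_0^t\Sigma r$, we obtain
\begin{equation}\label{eq:decay}
\norm{r(t)}\leq C\norm ye^{-ct},\qquad\norm{u(t)}\leq C\norm y,\qquad u(t)=J^T\rho(t)+O(\norm y^2).
\end{equation}

\paragraph{Part (a).} Since $r(\infty)=0$, we have $Ju(\infty)=y+O(\norm y^2)$. With \eqref{eq:decay}, this gives $u(\infty)=J^T(JJ^T)^{-1}y+O(\norm y^2)$. Taking $y=y_*/\gamma$,
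\[
\gamma\big(a(u(\infty))-a(0)\big)=Da\,J^T(JJ^T)^{-1}y_*+O(1/\gamma).
\]
The first term is bounded on $\mathcal E$ and has squared norm $\Ql$, which proves (a).

\paragraph{Part (b).} Put $Q(u)=\norm{a(u)}^2$, and define the functions of $u$
\[
v=Da\,\nabla Q\in\R^N,\qquad\zeta=DF\,\nabla Q=\sqrt L\,H^Tv\in\R^P .
\]
Both $a$ and $v$ depend only on the layers $\ell\geq2$. Given those layers, $F(0)$ and $\zeta(0)$ are isotropic Gaussian vectors with coordinate variances $L\norm a^2/N$ and $L\norm v^2/N$. By this, \eqref{eq:JJ}, and Lemma \ref{lem:products}(a), we may for small $\lambda$ shrink $\mathcal E$ so that on it
\[
\norm y+\norm{\zeta(0)}+\norm{JJ^T-I}\leq C\sqrt\lambda,
\]
while keeping $\PP(\mathcal E)\to1$.

Along \eqref{eq:flow} we have $\dot Q=\zeta(u)\cdot\dot\rho$. By \eqref{eq:decay},
\[
\zeta(u)=\zeta(0)+\Gamma\rho+O(\lambda),\qquad\Gamma:=D\zeta(0)J^T .
\]
Also $\dot r=-(I+O(\sqrt\lambda))\Sigma r$. Put $\rho_0(t)=(I-e^{-t\Sigma})y$. Duhamel's formula gives $\norm{\dot\rho-\dot\rho_0}\leq C\lambda e^{-ct}$. Therefore, on $\mathcal E$,
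\begin{equation}\label{eq:expand}
\Qf=\norm a^2+\zeta(0)\cdot y+\int_0^\infty\dot\rho_0^T\,\Gamma\rho_0\,dt+O(\lambda^{3/2}).
\end{equation}
The three explicit terms are defined on the whole probability space and are bounded in $L^2$ by Lemma \ref{lem:smooth}. Conditioning on $\mathcal E$ changes their means by $o(1)$, so we compute the unconditional means.

For the first term, $\norm a^2=q_1\to1$ in $L^2$. For the second, integrating over $H$ gives
\begin{equation}\label{eq:second}
\E[\zeta(0)\cdot y]=-\frac{LP}N\,\E[a\cdot v].
\end{equation}
For the third, differentiation gives
\[
\Gamma=L\,H^T\mathcal AH+\frac{a\cdot v}L\,I,\qquad\mathcal A:=Dv\,Da^T .
\]
Both $\norm\Gamma$ and $\norm{\mathcal A}$ have bounded moments. Averaging $\tau(\Gamma)$ over $H$ shows that $(L/N)\Tr\mathcal A$ is bounded in $L^2$. Let $\hat a=a/\norm a$ and $\xi=H^T\hat a$. Conditioning on $\xi$ and the layers $\ell\geq2$ fixes $\rho_0$, and the conditional mean of $LH^T\mathcal AH$ is
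\[
\frac LN\big(\Tr\mathcal A-\hat a^T\mathcal A\hat a\big)I+L(\hat a^T\mathcal A\hat a)\,\xi\xi^T .
\]
The rank one term contributes $O(\lambda^2)$, since $L\norm\xi^2$ and $\norm y^2$ are $O(\lambda)$ in every fixed $L^j$. Further, $\int_0^\infty\dot\rho_0\cdot\rho_0\,dt=\norm y^2/2$, whose mean over $\xi$ is $(LP/2N)(\nu+\norm a^2)$. Hence
\begin{equation}\label{eq:third}
\E\int_0^\infty\dot\rho_0^T\,\Gamma\rho_0\,dt=\frac\lambda2(\nu+1)\,\frac LN\,\E[\Tr\mathcal A]+O(\lambda^2)+o(1).
\end{equation}

Each coordinate $a_i$ is multilinear in $L$ weight matrices, so it is a harmonic homogeneous polynomial of degree $L$ in $w$. Gaussian integration by parts gives $\E[\nabla_wv_i\cdot\nabla_wa_i]=L\,\E[v_ia_i]$. Since $\nabla_u=(\sqrt N/L)\nabla_w$,
\begin{equation}\label{eq:ibp}
\frac LN\,\E[\Tr\mathcal A]=\E[a\cdot v].
\end{equation}
It remains to evaluate this number. We have
\[
a\cdot v=2\norm{Da^Ta}^2=\frac2{L^2}\sum_{\ell=1}^Lq_{\ell+1}\norm{W_{\ell:2}\,a}^2 .
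\]
Let $C_\ell=W_{\ell:2}^TW_{\ell:2}$, and put $x_\ell=\E\,\tau(C_\ell^2)$ and $\tilde x_\ell=\E[\tau(C_\ell)^2]$. By independence and rotational invariance, the $\ell$th summand has mean $\E[q_{\ell+1}q_\ell]\,x_\ell=(1+2/N)^{L-\ell}x_\ell$. By (F2),
\[
x_{\ell+1}=(1+1/N)x_\ell+\tilde x_\ell,\qquad\tilde x_{\ell+1}=\tilde x_\ell+2x_\ell/N^2,\qquad x_1=\tilde x_1=1 .
\]
Since $L=o(N)$, it follows that $x_\ell=\ell(1+o(1))$ uniformly in $\ell\leq L$. Thus $\E[a\cdot v]\to1$. Combining \eqref{eq:expand}--\eqref{eq:ibp},
\[
\E[\Qf\mid\mathcal E]=1-\lambda+\frac\lambda2(\nu+1)+O(\lambda^{3/2})+o(1),
\]
which is the claim.\hfill$\square$

\end{document}
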